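\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dcal}{\mathcal{D}}
\newcommand{\ccal}{\mathcal{C}}
\newcommand{\hcal}{\mathcal{H}}
\newcommand{\gcal}{\mathcal{G}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\done}{\hfill$\Box$\bigskip}

\title{Safe Monte Carlo quadrature with prescribed\\ trigonometric exactness for random fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study randomized quadratures on the unit hypercube that are \emph{safe}: for no integrand is the mean squared error larger than that of simple Monte Carlo with the same number $N$ of observations. Stratified sampling with strata of equal volume is safe, since its error is $1/N$ times the squared $L^2$-distance from the integrand to a space of step functions. We prove that the step functions in this identity can be replaced by the trigonometric polynomials with any symmetric set of $n$ nonzero frequencies of length at most $R$, provided that $N\ge C_0n\log^4(2NR)$. The constant $C_0$ does not depend on the dimension, the weights are equal, and the proof is nonconstructive. Conversely, a safe nonadaptive linear quadrature removes the variance of at most $N$ dimensions. For periodic stationary random fields with coordinatewise monotone spectrum, $N$ times the minimal safe error therefore lies between the spectral tails starting at $N$ and at $cN/\log^4(2N)$. For anisotropic H\"older classes, one safe design attains the rates of the best grids up to a logarithmic factor. In dimension two and higher, no safe design avoids such a factor uniformly in the smoothness.
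\end{abstract}

\section{Introduction}

Suppose that the integral of a quadratic mean (q.m.) continuous random field $X(t)$, $t\in[0,1]^d$, is to be estimated from $N$ randomly placed observations. The stratified Monte Carlo quadrature (sMCQ) of Haber (1966) takes one observation from each of $N$ strata. For strata of equal volume, its mean squared error (MSE) for any square integrable function $f$ is
\begin{equation}\label{eq:identity}
\frac1N\,\mathrm{dist}_{L^2}(f,V)^2,
\end{equation}
where $V$ consists of the functions that are constant on the strata. So the method is never worse than simple Monte Carlo, however wrong the model for $X$ may be, and choosing a design becomes an approximation problem. Abramowicz and Seleznjev (2011) study how to choose rectangular strata for locally stationary and H\"older fields. But step functions are a restrictive choice. For smooth isotropic fields they give an MSE of order $N^{-1-2/d}$ at best, which is little gain when $d$ is large.

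We ask which other spaces $V$ can appear in \eqref{eq:identity}, and how accurate a quadrature can be if it is never worse than simple Monte Carlo. We call such quadratures safe. The main result is that \eqref{eq:identity} holds exactly for the span of the constants and of any symmetric set of $n$ exponentials with frequencies of length at most $R$, once $N\ge C_0n\log^4(2NR)$. No structure is required of the frequency set, and $C_0$ is an absolute constant. A trace inequality for nonadaptive linear quadratures shows that $N>n$ is necessary. For periodic stationary fields with monotone spectrum, safe integration is thus equivalent to optimal linear approximation, in every dimension, up to a logarithmic factor in the number of terms. Under a summability condition on the spectrum, this gives safe quadratures whose rates and constants do not depend on $d$.

Many randomized quadratures improve on stratification, but their guarantees for general integrands are weaker. The unbiased rule of Ermakov and Zolotukhin (1960) is exact on a given space $V$, and its variance bound lacks the factor $1/N$. Least squares methods attain \eqref{eq:identity} asymptotically (Nakatsukasa, 2018). For scrambled $(0,m,d)$-nets, the variance is at most $e$ times that of simple Monte Carlo (Owen, 1997). Bansal and Jiang (2024) combine Monte Carlo and quasi-Monte Carlo bounds up to logarithmic factors. Optimal or nearly optimal rates for mixed smoothness are obtained by Krieg and Novak (2017), Ullrich (2017), and Goda and Krieg (2024). Deterministic exact rules with equal weights are studied by Bondarenko et al.\ (2013) and Kane (2015).

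Identity \eqref{eq:identity} prescribes the pair correlation of the nodes, so it is also a realizability problem for point processes (Kuna et al., 2007, 2011). The low density criterion of Kuna et al.\ (2007) covers only normalized structure factors within $1/e$ of one, whereas ours takes the values zero and one. Such step spectra are a design target in computer graphics (Heck et al., 2013), and prescribed spectra are studied numerically by Zhang and Torquato (2020). Point processes with a vanishing or very small low frequency spectrum are constructed by Bj\"orklund (2026) and Lotz and Klatt (2026). None of these works gives \eqref{eq:identity} for general frequency sets.

After fixing the notation, we state in Section 2 the existence theorem, its converse, and their consequences for random fields. Section 3 works out two examples. All proofs are collected in Section 4.

\subsection{Basic notation}

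Write $\dcal=[0,1]^d$ and $I(f)=\int_\dcal f(t)dt$. For periodic functions we identify $\dcal$ with the torus $\R^d/\Z^d$. The norm of $L^p(\dcal)$ is $\|\cdot\|_p$, and $|\cdot|$ is the Euclidean norm. Let $e_k(t)=\exp(2\pi\ii\, k\cdot t)$ and $\hat f(k)=I(fe_{-k})$, $k\in\Z^d$. A set $\Lambda\subset\Z^d$ is \emph{symmetric} if $\Lambda=-\Lambda$.

By an \emph{$N$-point quadrature} we mean
$$
Q(f)=\sum_{i=1}^N w_if(y_i),
$$
where the weights $w_i\in\R$ and the nodes $y_i\in\dcal$ are random and independent of the integrand. Its MSE is $e^2(f,Q):=\E|I(f)-Q(f)|^2$. For a random field $X$, always taken measurable and q.m.\ continuous, the expectation in $e^2(X,Q)$ is over both $X$ and $Q$. We call $Q$ \emph{safe} if
$$
e^2(f,Q)\le \frac1N\|f-I(f)\|_2^2\qquad\mbox{for all bounded Borel functions } f.
$$
In the terminology of Owen (1997), the \emph{gain} of $Q$ at the frequency $k\ne0$ is $S_Q(k):=Ne^2(e_k,Q)$. Simple Monte Carlo has all gains equal to one.

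We use two classes of random fields.\\
(i) $X$ is \emph{periodic stationary} with spectrum $(\lambda_k)$ if $\E X(t)X(s)=\sum_k\lambda_ke_k(t-s)$, where the $\lambda_k\ge0$ are summable. For a safe $Q$ we then have
\begin{equation}\label{eq:stat}
e^2(X,Q)=\frac1N\sum_{k\ne0}\lambda_kS_Q(k).
\end{equation}
The spectrum is \emph{monotone} if $\lambda_l\ge\lambda_k$ whenever $l\ne0$ and $|l_i|\le|k_i|$ for all $i$.\\
(ii) $X\in\ccal^\alpha$, $\alpha\in(0,2]^d$, if $\E(X(t)-X(s))^2\le\sum_{i}|t_i-s_i|^{\alpha_i}$ for all $t,s\in\dcal$. No periodicity or stationarity is assumed here. We put $\rho=\rho(\alpha):=(\sum_i1/\alpha_i)^{-1}$.

\section{Results}

The first theorem says that chosen frequencies can be integrated exactly while the error at every other frequency stays that of simple Monte Carlo.

\begin{theorem}\label{th:main}
There is an absolute constant $C_0$ with the following property. Let $d\ge1$, $R\ge1$, and let $\Lambda\subset\Z^d\setminus\{0\}$ be a symmetric set of $n$ frequencies with $|k|\le R$. If
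\begin{equation}\label{eq:size}
N\ge C_0\,n\log^4(2NR),
\end{equation}
then there are random nodes $y_1,\ldots,y_N$, each uniformly distributed in $\dcal$, such that $Q(f)=N^{-1}\sum_if(y_i)$ satisfies
\begin{equation}\label{eq:main}
e^2(f,Q)=\frac1N\sum_{k\notin\Lambda\cup\{0\}}|\hat f(k)|^2\qquad\mbox{for all } f\in L^2(\dcal).
\end{equation}
In particular, $Q$ is unbiased and safe, and it integrates $e_k$, $k\in\Lambda$, exactly with probability one.
\end{theorem}

By Fubini's theorem, this quadrature has, for every random field $X$,
\begin{equation}\label{eq:field}
e^2(X,Q)=\frac1N\sum_{k\notin\Lambda\cup\{0\}}\E|\hat X(k)|^2.
\end{equation}
The next theorem limits what any safe quadrature can achieve, even with unequal or negative weights.

\begin{theorem}\label{th:trace}
For every safe $N$-point quadrature $Q$, there is an operator $T$ on $L^2(\dcal)$ with $0\le T\le\mathrm{Id}$, $T1=1$, and $\mathrm{tr}\,T\le N$, such that
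$$
e^2(f,Q)=\frac1N\left(\|f\|_2^2-\langle Tf,f\rangle\right)
$$
for all bounded Borel $f$. Consequently,
\begin{equation}\label{eq:budget}
1+\sum_{k\ne0}(1-S_Q(k))\le N.
\end{equation}
Moreover, $e^2(X,Q)\ge N^{-1}\sum_{j>N}\nu_j$ for every random field $X$, where $\nu_1\ge\nu_2\ge\ldots$ are the eigenvalues of the kernel $\E X(t)X(s)$.
\end{theorem}

For gains that equal one outside a ball, \eqref{eq:budget} is the only restriction, apart from a logarithmic factor.

\begin{corollary}\label{cor:gain}
Let $S:\Z^d\setminus\{0\}\to[0,1]$ be even, with $S(k)=1$ for $|k|>R$, where $R\ge1$. If
$$
2C_0\Big(1+\sum_{k\ne0}(1-S(k))\Big)\log^4(2NR)\le N,
$$
then some unbiased $N$-point quadrature with equal weights has $e^2(f,Q)=N^{-1}\sum_{k\neq 0}S(k)|\hat f(k)|^2$ for all $f\in L^2(\dcal)$.
\end{corollary}

\begin{remark}
The law of the nodes in Theorem \ref{th:main} comes from a separation argument. We give neither a sampling algorithm nor a numerical value of $C_0$. We do not know whether the logarithmic factor in \eqref{eq:size}, or the dependence on $R$, can be removed.
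\end{remark}

\subsection{Minimal errors for random fields}

Let $e_N^2(X)$ be the infimum of $e^2(X,Q)$ over all safe $N$-point quadratures.

\begin{theorem}\label{th:fields}
Let $X$ be a periodic stationary field with monotone spectrum, and let $\lambda_1^*\ge\lambda_2^*\ge\ldots$ be the nonincreasing rearrangement of $(\lambda_k)_{k\ne0}$. Then for all $N\ge1$ and $d\ge1$,
$$
\frac1N\sum_{j\ge N}\lambda_j^*\ \le\ e_N^2(X)\ \le\ \frac1N\sum_{j\ge cN/\log^4(2N)}\lambda_j^*,
$$
where $c>0$ is an absolute constant.
\end{theorem}

For $X\in\ccal^\alpha$, an sMCQ has MSE of order at most $N^{-1-\rho}$ when its grid is adjusted to $\alpha$ (Abramowicz and Seleznjev, 2011, Proposition 2). We now bound the price of not knowing $\alpha$.

\begin{proposition}\label{pr:holder}
There are positive constants $c_d,C_d,N_d$, depending only on $d$, such that the following holds for $N\ge N_d$.\\
(a) There is a safe $N$-point quadrature $Q$ such that, for all $\alpha\in(0,2]^d$ and all $X\in\ccal^\alpha$,
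$$
e^2(X,Q)\le C_dN^{-1-\rho}(\log N)^{(d+3)\rho}.
$$
(b) If $d\ge2$, then for every safe $N$-point quadrature $Q$ there are $\alpha\in[1/2,1]^d$ and $X\in\ccal^\alpha$ with
$$
e^2(X,Q)\ge c_dN^{-1-\rho}(\log N)^{(d-1)\rho}.
$$
\end{proposition}

\section{Examples}

The following comparisons with stratification are analytical.\medskip

\noindent\textbf{Example 1.} Let $X$ be periodic stationary with the monotone spectrum
$$
\lambda_k=\prod_{i:\,k_i\ne0}\gamma_i|k_i|^{-2r},\qquad r>1/2,\quad 0<\gamma_i\le1.
$$
Suppose that $\sum_{i=1}^\infty\gamma_i^p<\infty$ for some $p\in(1/(2r),1)$. Then $\sum_k\lambda_k^p\le W:=\exp(2\zeta(2rp)\sum_i\gamma_i^p)$ in every dimension, and so $\sum_{j\ge x}\lambda_j^*\le W^{1/p}x^{1-1/p}$. Theorem \ref{th:fields} gives
$$
e_N^2(X)\le C\,N^{-1/p}(\log 2N)^{4(1/p-1)}
$$
with $C$ independent of $d$. If the $\gamma_i$ decrease fast enough, $1/p$ can be taken arbitrarily close to $2r$.

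For comparison, the MSE of an sMCQ with strata $\dcal_i$ is $\frac12\sum_i\int_{\dcal_i}\int_{\dcal_i}\E(X(t)-X(s))^2dtds$. Here the integrand is at least a multiple of the squared distance on the torus. So for fixed $d$, the MSE is at least a multiple of $\sum_i\mathrm{vol}(\dcal_i)^{2+2/d}\ge N^{-1-2/d}$ for every partition.\medskip

\noindent\textbf{Example 2.} Let $X(t)=B_1(t_1,t_2)+B_2(t_3)$, where $B_1$ and $B_2$ are independent fractional Brownian fields with incremental variances $|s|^{3/2}$ and $|s|^{1/2}$. This is the field of Example 3 in Abramowicz and Seleznjev (2011), where the optimized grid gives the order $N^{-13/10}$. After the folding used in the proof of Proposition \ref{pr:holder}, its Fourier coefficients are supported on the plane $k_3=0$ and on the third axis. Let $\Lambda$ consist of the nonzero frequencies $(k_1,k_2,0)$ with $|k_1|,|k_2|\le\sqrt u$ and $(0,0,k_3)$ with $|k_3|\le u$, where $u$ is a small multiple of $N/\log^4N$. By \eqref{eq:field} and \eqref{eq:tail} below, we obtain a safe quadrature with MSE $\mathrm{O}(N^{-3/2}\log^2N)$.

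\section{Proofs}

For a list $Y=(y_i)$ of points of the torus and a real even trigonometric polynomial $f$, put
$$
p_k(Y):=\sum_ie_k(y_i),\qquad H_f(Y):=\sum_{i\ne j}f(y_i-y_j).
$$
We call $H_f(Y)$ the energy of $Y$. If $Y$ has $N$ points, then
\begin{equation}\label{eq:energy}
H_f(Y)=\sum_k\hat f(k)\left(|p_k(Y)|^2-N\right).
\end{equation}

Besides the inequalities of Bernstein and Hoeffding, we use two standard facts. The first is the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). If $u_1,\ldots,u_M$ are independent vectors in a Euclidean space of dimension $p$, with $\E\, u_i\otimes u_i=\mathrm{Id}$ and $|u_i|^2\le b$, then the spectrum of $\sum_iu_i\otimes u_i$ lies in $[M/2,3M/2]$ with probability at least $1-2pe^{-cM/b}$, where $c>0$ is absolute.

The second follows from symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Chapters 4 and 6). For a uniformly bounded class of continuous functions $F$, at most $M$ independent uniform points $x_i$, and independent symmetric signs $\epsilon_i$,
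\begin{equation}\label{eq:symm}
\E\sup_F\sum_i|F(x_i)|\le M\sup_F\|F\|_1+2\,\E\sup_F\sum_i\epsilon_iF(x_i).
\end{equation}

The first lemma bounds the energy created by choosing, in an arbitrary way, one point from each of $M$ random pairs. Its proof adapts the argument of Rudelson and Vershynin (2007) for cut norms of random submatrices.

\begin{lemma}\label{le:select}
Let $(z_i^+,z_i^-)$, $i=1,\ldots,M$, be independent pairs of uniformly distributed points; the two points of a pair may be dependent. If $f$ is a real even trigonometric polynomial with $|\hat f|\le b$, then
$$
\E\max_{s\in\{+,-\}^M}H_f(z_1^{s_1},\ldots,z_M^{s_M})\le16\left(M^2b+4M^{3/2}\|f\|_2\right).
$$
\end{lemma}

\noindent\textit{Proof.} Let $(x_i)$ and $(x_j')$ be independent uniform samples of sizes at most $M$. For coefficients $|t_j|\le1$, put $F_t=\sum_jt_jf(\cdot-x_j')$, and let $\Theta=\max_t\sum_i|F_t(x_i)|$. Applying \eqref{eq:symm} conditionally on $(x_j')$, we get
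$$
\E\Theta\le M\,\E\max_t\|F_t\|_1+2\,\E\sum_j\Big|\sum_i\epsilon_if(x_i-x_j')\Big|\le M\,\E\max_t\|F_t\|_1+2M^{3/2}\|f\|_2.
$$
By duality, $\max_t\|F_t\|_1=\sup_{\|\chi\|_\infty\le1}\sum_j|(f*\chi)(x_j')|$, and $\|f*\chi\|_1\le\|f*\chi\|_2\le b$. A second application of \eqref{eq:symm} gives
$$
\E\max_t\|F_t\|_1\le Mb+2\,\E\Big\|\sum_j\epsilon_jf(\cdot-x_j')\Big\|_1\le Mb+2M^{1/2}\|f\|_2.
$$
Thus $\E\Theta\le M^2b+4M^{3/2}\|f\|_2$.

A sum over $i\ne j$ is four times the average, over all subsets $L\subset\{1,\ldots,M\}$, of the sum over $i\in L$, $j\notin L$. For fixed $L$, split the latter sum into four parts according to $(s_i,s_j)$. Each part is bounded by a variable of the type $\Theta$ that does not depend on $s$. \done

The second lemma is the dual form of Theorem \ref{th:main}.

\begin{lemma}\label{le:dual}
Let $\Lambda\ne\emptyset$ satisfy the assumptions of Theorem \ref{th:main}, with $C_0$ a sufficiently large absolute constant. For every real even trigonometric polynomial $\varphi$ with $\hat\varphi=0$ on $\Lambda\cup\{0\}$, there is a list $Y$ of $N$ points such that $p_k(Y)=0$ for all $k\in\Lambda$ and $H_\varphi(Y)\le0$.
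\end{lemma}

\noindent\textit{Proof.} We build $Y$ at random. Most points form a bulk with negative expected energy. The remaining points form small teams, which reduce the sums $p_k$ scale by scale and finally make them vanish. Lemma \ref{le:select} shows that the teams spend less energy than has been gained. The division into a random balancing phase and a final correction recalls the cube method of Deville and Till\'e (2004). The truncated linear tilt in Step 3 is related to the rounding of Charikar and Wirth (2004).\medskip

\noindent\textit{Step 1. Parameters.} Let $a$ and $K$ be large absolute integers, to be fixed below, and let $C_0=(2aK)^4$. The letters $C,c$ denote positive absolute constants that do not depend on $a$ or $K$. Put $\ell=\lceil K\log(2NR)\rceil$, and let $m$ be the largest even integer with $a^4m\ell^4\le N$. Since $n$ is even, \eqref{eq:size} gives $m\ge n\ge2$. Define
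$$
D=a^2m\ell^2,\qquad N_B=\ell D,\qquad M_0=m\ell,\qquad M_j=m\ell+\lceil2^{-j}D/a\rceil,\quad j=1,\ldots,\ell,
$$
and let $M=\sum_{j=0}^\ell M_j$ and $N_A=N-N_B-M$. For large $a$,
\begin{equation}\label{eq:param}
D^2\le mN\le2D^2,\qquad m\le M\le 2D/a,\qquad M\le N/144,\qquad N_A\ge N/2.
\end{equation}
We call a quantity \emph{negligible} if it is at most $C(NR)^Ce^{-c\ell}$. Only finitely many bounds of this kind occur. We take $K$ so large that all of them are at most $\varepsilon:=N^{-20}$, and that $\ell$ exceeds the absolute constants needed below.\medskip

\noindent\textit{Step 2. Decomposition of $\varphi$.} Let $\Lambda_1$ be a symmetric set of $m$ frequencies outside $\Lambda\cup\{0\}$ at which $|\hat\varphi|$ is largest. These frequencies may be arbitrarily long. Put
$$
\Lambda'=\Lambda\cup\Lambda_1,\qquad \varphi'=\sum_{k\notin\Lambda'}\hat\varphi(k)e_k,\qquad \beta=\max_{k\notin\Lambda'}|\hat\varphi(k)|.
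$$
Then $\Lambda'$ has at most $2m$ elements, and $\sum_{k\in\Lambda_1}|\hat\varphi(k)|\ge m\beta$.

Let $V'$ be the space of real trigonometric polynomials with frequencies in $\Lambda'\cup\{0\}$. On real $L^1(\dcal)$, consider the equivalent norm
$$
\|f\|_*=\inf\{\|f_1\|_1+N^{-1/2}\|f_2\|_2:\ f=f_1+f_2\},
$$
and let $\kappa$ be the distance from $\varphi'$ to $V'$ in this norm. By the Hahn--Banach theorem, there is a real Borel function $h$ with
\begin{equation}\label{eq:h}
h\perp V',\qquad |h|\le1,\qquad\|h\|_2\le N^{-1/2},\qquad I(\varphi'h)=\kappa.
\end{equation}

By the definition of $\kappa$, we can write $\varphi'=\varphi_1+\varphi_2+v$ with $v\in V'$ and $\|\varphi_1\|_1+N^{-1/2}\|\varphi_2\|_2\le2\kappa$. By approximation and symmetrization, the three terms can be taken to be real even trigonometric polynomials. (If $\kappa=0$, then $\varphi'=0$, and we take them all zero.) Move the mean of $\varphi_1$ and the projection of $\varphi_2$ on $V'$ into $v$. Then
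\begin{equation}\label{eq:parts}
I(\varphi_1)=0,\quad \|\varphi_1\|_1\le4\kappa,\qquad \varphi_2\perp V',\quad\|\varphi_2\|_2\le2\kappa\sqrt N,\quad|\hat\varphi_2|\le\beta+4\kappa.
\end{equation}
The function $\psi=\varphi_1+\varphi_2$ has mean zero and $I(\psi h)=\kappa$. It satisfies $|\hat\psi|\le4\kappa$ on $\Lambda'$ and $|\hat\psi|\le\beta$ elsewhere. By \eqref{eq:energy}, for every list $Y$ of $N$ points,
\begin{equation}\label{eq:split}
H_\varphi(Y)=H_\psi(Y)+\sum_{k\in\Lambda'}\big(\hat\varphi(k)-\hat\varphi_1(k)\big)\big(|p_k(Y)|^2-N\big).
\end{equation}

We shall steer $p_k(Y)$, $k\in\Lambda'$, towards a target $\tau_k$. If $\hat\varphi(k)\ge0$, in particular if $k\in\Lambda$, put $\tau_k=0$. Otherwise put $\tau_k=\tau_{-k}=\pm2\sqrt N$, with independent symmetric signs for the different pairs $\{k,-k\}$.\medskip

\noindent\textit{Step 3. The bulk.} Let $A$ consist of $N_A$ independent uniform points, independent of $\tau$. Define
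$$
F=-\frac{h}{\ell\sqrt a}-\frac1{N_B}\sum_{k\in\Lambda'}e_k,\qquad
w_0(x)=\sum_{y\in A}F(x-y)+\frac1{N_B}\sum_{k\in\Lambda'}\tau_ke_{-k}(x).
$$
Then $w_0$ is real, $I(w_0)=0$, and
\begin{equation}\label{eq:w0}
N_BI(w_0e_k)=\tau_k-p_k(A),\qquad k\in\Lambda'.
\end{equation}
Truncate $w_0$ at the levels $\pm1/4$, subtract the mean of the truncated function, and call the result $w$. Thus $|w|\le1/2$ and $I(w)=0$. Given $A$ and $\tau$, let $B$ consist of $N_B$ independent points with density $1+w$. The bulk is $A\cup B$.

A \emph{pinned run} is the whole construction, including the later steps, with one or two bulk points fixed at arbitrary positions and everything else generated by the same rules. Since $1+w\le3/2$, for any two bulk points $y,y'$, any event $\mathcal E$, and any $f\ge0$,
\begin{equation}\label{eq:pin}
\E\big(f(y-y')\one_{\mathcal E}\big)\le\tfrac94\|f\|_1\sup P_{\rm pinned}(\mathcal E).
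\end{equation}

For fixed $x$, the variable $w_0(x)$ is a sum of independent centered terms. By \eqref{eq:param} and \eqref{eq:h}, each term is bounded by $C/\ell$, and the total variance is at most $\ell^{-2}+CmN/N_B^2\le C/\ell^2$. Pinning replaces at most two terms by constants of size at most $C/\ell$. Bernstein's inequality therefore gives $P(|w_0(x)|>t)\le2e^{-c\ell t}$ for $t\ge1/4$. Hence
\begin{equation}\label{eq:clip}
\sup_x\E\,(w(x)-w_0(x))^2\quad\mbox{is negligible, also in every pinned run.}
\end{equation}
We have $\|w\|_2\le\|w_0\|_2$, and only the term containing $h$ contributes to $\hat w_0$ outside $\Lambda'$. So
\begin{equation}\label{eq:wnorm}
N_B^2\,\E\|w\|_2^2\le CD^2,\qquad N_B^2\,\E\sum_{k\notin\Lambda'}|\hat w(k)|^2\le CD^2/a.
\end{equation}

We now compute the expected $\psi$-energy of the bulk. Pairs within $A$ contribute zero. For $y\in A$ we have $\E(w_0(x)\mid y)=F(x-y)$. By \eqref{eq:clip}, the pairs between $A$ and $B$ contribute at most
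$$
2N_AN_B\big(I(\psi F)+\sqrt\varepsilon\,\|\psi\|_1\big),\qquad\mbox{where}\quad
I(\psi F)\le-\frac{\kappa}{\ell\sqrt a}+\frac{8m\kappa}{N_B},\quad\|\psi\|_1\le6\kappa\sqrt N.
$$
Pairs within $B$ contribute $N_B(N_B-1)\sum_k\hat\psi(k)\E|\hat w(k)|^2$, which is at most $C\kappa D^2+C\beta D^2/a$ by \eqref{eq:wnorm}. Altogether,
\begin{equation}\label{eq:bulk}
\E H_\psi(A\cup B)\le-\frac{\kappa ND}{\sqrt a}+C\kappa mN+\frac{C\beta mN}{a}.
\end{equation}

We also need the potential $U=\sum_{y\in A\cup B}\varphi_2(\cdot-y)$. For $k\ne0$, we have $\E|p_k(A\cup B)|^2\le2N+2N_B^2\E|\hat w(k)|^2$. Parseval's identity, \eqref{eq:parts}, and \eqref{eq:wnorm} give
\begin{equation}\label{eq:U}
\E\|U\|_1\le(\E\|U\|_2^2)^{1/2}\le C(\kappa N+\beta D).
\end{equation}

\noindent\textit{Step 4. The teams.} Let $\gamma$ be a standard Gaussian vector in $\R^d$. Put $\theta=\gamma$ if $\sum_{k\in\Lambda'}(k\cdot\gamma)^2/|k|^2\le4m$, and $\theta=0$ otherwise. By Markov's inequality, $P(\theta=\gamma)\ge1/2$.

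Team $j$, $j=0,\ldots,\ell$, has $M_j$ members. Each member $i$ receives a uniform center $c_i$ and a copy $\theta_i$ of $\theta$, all independent of each other and of Step 3. Let $\delta_0=2^{-\ell/2}$ and $\delta_j=2^{-j}$ for $j\ge1$. For $k\in\Lambda'$, put
$$
\sigma_{0,k}^2=\E(k\cdot\theta)^2,\qquad \sigma_{j,k}^2=\E\sin^2(2\pi\delta_jk\cdot\theta),\quad j\ge1.
$$
For a standard normal $Z$, all $t>0$, and a small absolute $c$, we have $P(|\sin tZ|<c\min(1,t))\le1/4$. Indeed, this event confines $Z$ to intervals of length at most $\pi c\min(1,t)/t$ repeated with period $\pi/t$. Together with $P(\theta=\gamma)\ge1/2$, this shows that
\begin{equation}\label{eq:sigma}
c|k|\le\sigma_{0,k}\le|k|,\qquad c\min(1,\delta_j|k|)\le\sigma_{j,k}\le C\min(1,\delta_j|k|),\quad j\ge1.
\end{equation}

Let $\hcal=\{z\in\mathbb C^{\Lambda'}:z_{-k}=\bar z_k\}$. This is a real Euclidean space of dimension at most $2m$, with inner product $\sum_kz_k\bar z_k'$. Let $\hcal_0$ be the analogous space for $\Lambda$. We write $p(Y)=(p_k(Y))_{k\in\Lambda'}\in\hcal$, and $\sigma_j$ for coordinatewise multiplication by $\sigma_{j,k}$. To a member $i$ of team $j\ge1$, or of team $0$, attach respectively
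$$
u_i=\Big(\frac{\ii\,e_k(c_i)\sin(2\pi\delta_jk\cdot\theta_i)}{\sigma_{j,k}}\Big)_{k\in\Lambda'}\in\hcal,\qquad
u_i=\Big(\frac{\ii\,e_k(c_i)\,k\cdot\theta_i}{\sigma_{0,k}}\Big)_{k\in\Lambda}\in\hcal_0.
$$
Orthogonality of the $e_k$ gives $\E\,u_i\otimes u_i=\mathrm{Id}$. The truncation of $\theta$ and \eqref{eq:sigma} give $|u_i|^2\le Cm$. Let $G_j$ be the sum of $u_i\otimes u_i$ over team $j$. Since $M_j\ge m\ell$, the matrix Chernoff inequality shows that, outside an event of negligible probability,
\begin{equation}\label{eq:frame}
\tfrac12M_j\,\mathrm{Id}\le G_j\le\tfrac32M_j\,\mathrm{Id},\qquad j=0,\ldots,\ell.
\end{equation}

Team $0$ is placed provisionally at the points $c_i+\delta_0g_i\theta_i$, where $g=(g_i)$ is a new standard Gaussian vector in $\R^{M_0}$. Let $J\xi=\sum_i\xi_iu_i$, a map from $\R^{M_0}$ to $\hcal_0$. Define $q\in\hcal$ by
$$
q_k=\sum_{i\in{\rm team}\ 0}e_k(c_i)+2\pi\delta_0\sigma_{0,k}(Jg)_k,
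$$
where the last term is omitted for $k\in\Lambda_1$. That term is negligible if $|g|\le N$, and $P(|g|>N)$ is negligible.

A member $i$ of team $j\ge1$ is placed at $c_i+s_i\delta_j\theta_i$, with a sign $s_i=\pm1$. The team then contributes $\mu_j+\sigma_j\sum_is_iu_i$ to $p$, where
$$
\mu_j=\Big(\sum_{i\in{\rm team}\ j}e_k(c_i)\cos(2\pi\delta_jk\cdot\theta_i)\Big)_{k\in\Lambda'}.
$$
The teams choose their signs in the order $j=1,\ldots,\ell$. Team $j$ receives a demand $z_j\in\hcal$ and computes
$$
b_i=\langle G_j^{-1}u_i,\sigma_j^{-1}z_j\rangle,\qquad\mbox{so that}\quad\sigma_j\sum_ib_iu_i=z_j.
$$
Using fresh randomness, it draws independent signs $s_i$ with means $b_i$, and it leaves the remainder $r_j=\sigma_j\sum_i(b_i-s_i)u_i$. The demands are
$$
z_1=\tau-p(A\cup B)-q-\sum_{j\ge2}\mu_j,\qquad z_2=r_1-\mu_1,\qquad z_j=r_{j-1},\quad j\ge3.
$$
If \eqref{eq:frame} fails or some $|b_i|>1$, the procedure stops and all remaining signs are set to $+1$. Let $\Omega_0$ be the event that it does not stop. On $\Omega_0$, team $j$ contributes $\mu_j+z_j-r_j$, and so
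\begin{equation}\label{eq:total}
p(A\cup B\cup\mbox{teams }1,\ldots,\ell)=\tau-q-r_\ell.
\end{equation}

We claim that $1-P(\Omega_0)$ is negligible, also in every pinned run. Fix a member $i$ of team $j\ge1$ and put $x=G_j^{-1}u_i$. When $G_j$ satisfies \eqref{eq:frame}, we have $|x|\le C\sqrt m/M_j$.

First let $j\ge2$, and suppose that team $j-1$ draws its signs. Condition on all earlier choices, including all centers and directions. Then
$$
\langle x,\sigma_j^{-1}r_{j-1}\rangle=\sum_{i'\in{\rm team}\ j-1}(b_{i'}-s_{i'})\langle\sigma_{j-1}\sigma_j^{-1}x,u_{i'}\rangle
$$
is a sum of independent centered terms. By \eqref{eq:sigma}, \eqref{eq:frame}, and $M_{j-1}\le2M_j$, the squares of the inner products add up to at most $CM_{j-1}|x|^2\le C/\ell$. By Hoeffding's inequality, the sum exceeds $1/2$ in modulus with negligible probability.

It remains to treat $z_1$ for $j=1$ and $\mu_1$ for $j=2$. For these $j$ we have $\sigma_{j,k}\ge c$ and $M_j\ge D/(4a)$, so that $|\sigma_j^{-1}x|\le C/(a\ell^2\sqrt m)$. Condition on $A$, $\tau$, and the centers and directions of team $j$. By \eqref{eq:w0},
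$$
\tau_k-p_k(A\cup B)=-\sum_{y\in B}\big(e_k(y)-I((1+w)e_k)\big)-N_BI((w-w_0)e_k).
$$
The last term here and the last term of $q$ together have norm at most $1$, outside an event of negligible probability; see \eqref{eq:clip}. Apart from them, $z_1$ for $j=1$, and $\mu_1$ for $j=2$, is a sum of at most $2N_B$ conditionally independent centered vectors. Each has norm at most $C\sqrt m$ and covariance at most $\frac32\mathrm{Id}$. Their inner products with $\sigma_j^{-1}x$ are bounded by $C/\ell^2$, with total variance at most $CN_B/(a^2m\ell^4)=C/\ell$. Pinning alters at most two of these terms. By Bernstein's inequality, the contribution to $b_i$ exceeds $1/2$ in modulus with negligible probability. A union bound over all members proves the claim.\medskip

\noindent\textit{Step 5. Exact correction.} Let $\Omega=\Omega_0\cap\{|g|\le N\}$. Then $P(\Omega)\ge1-\varepsilon$, also in pinned runs. Denote by $Y^0$ the list of all $N$ points constructed so far. On $\Omega$ we move team $0$ to the points $c_i+\delta_0\xi_i\theta_i$, for a suitable $\xi\in\R^{M_0}$. For $k\in\Lambda$, write
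$$
\sum_ie_k(c_i+\delta_0\xi_i\theta_i)=\sum_ie_k(c_i)+2\pi\delta_0\sigma_{0,k}\big((J\xi)_k+\Xi_k(\xi)\big).
$$
Recall that $|k\cdot\theta_i|\le2\sqrt m\,|k|$, and that $|k|\le R$ on $\Lambda$. By Taylor's formula, $\Xi$ and its derivative are negligible on $\{|\xi|\le3N\}$. By \eqref{eq:total}, all the sums $p_k$, $k\in\Lambda$, vanish exactly when
\begin{equation}\label{eq:land}
J\xi+\Xi(\xi)=Jg+\omega,\qquad\omega_k:=\frac{r_{\ell,k}}{2\pi\delta_0\sigma_{0,k}}.
\end{equation}
On $\Omega_0$ we have $|r_{\ell,k}|\le CN\sqrt m\,\delta_\ell|k|$. Since $\delta_\ell/\delta_0=2^{-\ell/2}$, the vector $\omega$ is negligible.

Regard $\omega$ as fixed. Note that $JJ^*=G_0$ and $\|J^*G_0^{-1}\|\le1$. For $|g|<2N$, the map
$$
\Delta\mapsto J^*G_0^{-1}\big(\omega-\Xi(g+\Delta)\big)
$$
is a contraction of the unit ball. By the implicit function theorem, its fixed point $\Delta(g)$ is continuously differentiable, and both $\Delta$ and its derivative are negligible. The vector $\xi=g+\Delta(g)$ solves \eqref{eq:land}. Let $Y$ be the resulting list, defined on $\Omega$. Then $p_k(Y)=0$ for all $k\in\Lambda$.

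Since $\varphi$ may oscillate arbitrarily fast, the smallness of the correction does not suffice, and we must compare distributions. Let $\Pi$ be the orthogonal projection of $\R^{M_0}$ on $\ker J$. Let $\gcal$ be the $\sigma$-field generated by $\tau$, $A$, $B$, all centers and directions, the vector $g-\Pi g$, and all signs. The signs depend on $g$ only through $Jg$. So $\Omega_0\in\gcal$, the vector $\omega$ is $\gcal$-measurable, and given $\gcal$, the vector $\Pi g$ is standard Gaussian in $\ker J$.

Work on $\Omega_0$, conditionally on $\gcal$, and fix two members $i,i'$ of team $0$. The diagonal entries of $\mathrm{Id}-\Pi$ are $\langle G_0^{-1}u_i,u_i\rangle\le C/\ell\le1/4$. Hence the principal $2\times2$ submatrices of $\Pi$ have eigenvalues at least $1/2$. Therefore the map $\ker J\to\R^2$, $x\mapsto(x_i,x_{i'})$, has a linear right inverse $L$ of norm at most $\sqrt2$. The coordinates $i,i'$ of
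$$
\Psi(g):=g+L\big(\Delta_i(g),\Delta_{i'}(g)\big)
$$
are $\xi_i,\xi_{i'}$. The map $\Psi$ preserves the affine space parallel to $\ker J$ on which $g$ is conditionally distributed. On the convex part $|g|\le N$ of this space, $\Psi$ differs from the identity by a map that is negligible together with its derivative. So $\Psi$ is injective there, and its Jacobian differs negligibly from one, as does the ratio of the Gaussian densities at $g$ and $\Psi(g)$. By the change of variables formula, the conditional law of $(\xi_i,\xi_{i'})$ restricted to $\{|g|\le N\}$ is at most $1+\varepsilon$ times the conditional law of $(g_i,g_{i'})$.

All points outside team $0$ are $\gcal$-measurable. It follows that for any two of the $N$ labels, the law of $(Y_i,Y_{i'})$ restricted to $\Omega$ has a density $\chi\le1+\varepsilon$ with respect to the law of $(Y^0_i,Y^0_{i'})$. The mean of $\chi$ is $P(\Omega)\ge1-\varepsilon$, so the mean of $(\chi-1)^2$ is at most $3\varepsilon$.

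In $Y^0$, each team member occupies one of at most two uniform candidate points. The candidates of different members are independent of each other and of the bulk. Hence $(Y^0_i,Y^0_{i'})$ has a Lebesgue density at most $4$. For every continuous $f$, we conclude that
\begin{equation}\label{eq:compare}
\E\,\one_\Omega|f(Y_i-Y_{i'})|\le8\|f\|_1,\qquad
\big|\E\,\one_\Omega f(Y_i-Y_{i'})-\E f(Y^0_i-Y^0_{i'})\big|\le4\sqrt\varepsilon\,\|f\|_2.
\end{equation}

\noindent\textit{Step 6. The energy.} For $\varphi_1$, apply \eqref{eq:pin} with $\mathcal E=\Omega^c$ to the pairs within the bulk. Apply the first bound in \eqref{eq:compare} to the other pairs, of which there are at most $2MN$. This gives
$$
\E\,\one_\Omega H_{\varphi_1}(Y)\le\E H_{\varphi_1}(A\cup B)+C\kappa MN.
$$
For $\varphi_2$, the second bound in \eqref{eq:compare} gives $\E\,\one_\Omega H_{\varphi_2}(Y)\le\E H_{\varphi_2}(Y^0)+C\kappa$. In $H_{\varphi_2}(Y^0)$, the pairs between the bulk and the teams contribute at most twice the sum of $|U|$ over all candidates. The expectation of this bound is at most $4M\,\E\|U\|_1$. The pairs of team members are covered by Lemma \ref{le:select}, with two equal candidates for each member of team $0$. By \eqref{eq:parts} and \eqref{eq:U},
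$$
\E\,\one_\Omega H_{\varphi_2}(Y)\le\E H_{\varphi_2}(A\cup B)+CM(\kappa N+\beta D)+CM^2(\beta+\kappa)+C\kappa M^{3/2}N^{1/2}.
$$
Adding these estimates and using \eqref{eq:bulk} and \eqref{eq:param}, we obtain
\begin{equation}\label{eq:psi}
\E\,\one_\Omega H_\psi(Y)\le-\frac{\kappa ND}{\sqrt a}+\frac Ca\,(\kappa ND+\beta mN).
\end{equation}

Next let $k\in\Lambda_1$. By \eqref{eq:total}, on $\Omega$,
$$
p_k(Y)-\tau_k=\sum_{i\in{\rm team}\ 0}e_k(Y_i)-\sum_{i\in{\rm team}\ 0}e_k(c_i)-r_{\ell,k}.
$$
The second moments of these three terms on $\Omega$ are at most $2M_0$, $M_0$, and $M_\ell$. For the first term this follows from \eqref{eq:compare}, because team $0$ is an independent uniform sample in $Y^0$. For the third it follows from the conditional independence of the last signs. Therefore
$$
\E\,\one_\Omega|p_k(Y)-\tau_k|^2\le9M\le N/16.
$$
Consequently, $\E\,\one_\Omega(|p_k(Y)|^2-N)$ is at most $-N/2$ if $\hat\varphi(k)\ge0$, and at least $N/2$ if $\hat\varphi(k)<0$. For every $k\in\Lambda'$, its modulus is at most $6N$. So the sum in \eqref{eq:split} has expectation on $\Omega$ at most $-\beta mN/2+C\kappa mN$. With \eqref{eq:psi} and \eqref{eq:param},
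$$
\E\,\one_\Omega H_\varphi(Y)\le-\kappa ND\Big(\frac1{\sqrt a}-\frac Ca\Big)-\beta mN\Big(\frac12-\frac Ca\Big).
$$
Fix $a$ so that both brackets are positive. Since $P(\Omega)>0$, some outcome in $\Omega$ has $H_\varphi(Y)\le0$. \done

\noindent\textit{Proof of Theorem \ref{th:main}.} For $\Lambda=\emptyset$, take independent uniform nodes. Otherwise, let $\mathcal Z$ be the set of lists of $N$ points of the torus with $p_k=0$ for all $k\in\Lambda$. It is compact, and it is nonempty by Lemma \ref{le:dual} with $\varphi=0$. We use the duality customary in realizability problems (cf.\ Kuna et al., 2011).

Let $\Gamma$ be a finite symmetric set disjoint from $\Lambda\cup\{0\}$. The vectors $(|p_k(Y)|^2-N)_{k\in\Gamma}$, $Y\in\mathcal Z$, are even in $k$, and their convex hull is compact. If this hull did not contain the origin, some even linear functional would be strictly positive on it. By \eqref{eq:energy}, this would contradict Lemma \ref{le:dual}.

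Hence some probability measure on $\mathcal Z$ satisfies $\E|p_k|^2=N$ for all $k\in\Gamma$. Such measures form a weakly compact set, which decreases as $\Gamma$ grows. So a single measure satisfies $\E|p_k|^2=N$ for all $k\notin\Lambda\cup\{0\}$.

Draw a list from this measure, and shift all its points by one independent uniform vector. The shift leaves $|p_k|$ unchanged and makes every node uniform. It also gives $\E p_k\overline{p_l}=0$ for $k\ne l$. This proves \eqref{eq:main} for trigonometric polynomials. Since the nodes are uniform, $\E|Q(f)|^2\le\|f\|_2^2$, and \eqref{eq:main} extends to $L^2(\dcal)$ by continuity. \done

\noindent\textit{Proof of Theorem \ref{th:trace}.} The quadratic form $Ne^2(f,Q)$ lies between $0$ and $\|f-I(f)\|_2^2$. So it equals $\langle(\mathrm{Id}-T)f,f\rangle$ for an operator with $0\le T\le\mathrm{Id}$ and $T1=1$. Taking $f=1$ shows that $\sum_iw_i=1$ almost surely.

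Partition $\dcal$ into $p$ equal dyadic cubes $\dcal_j$. The numbers $Q(\one_{\dcal_j})$ add up to one, and at most $N$ of them are nonzero. Hence their squares add up to at least $1/N$. For the orthonormal functions $f_j=\sqrt p\,\one_{\dcal_j}$, we get
$$
p-\sum_j\langle Tf_j,f_j\rangle=N\sum_je^2(f_j,Q)=N\Big(p\,\E\sum_jQ(\one_{\dcal_j})^2-1\Big)\ge p-N.
$$
The spans of these functions increase to a dense subspace as the partition is refined, so $\mathrm{tr}\,T\le N$. Computing the trace in the basis $(e_k)$ gives \eqref{eq:budget}.

Finally, Mercer's theorem gives $e^2(X,Q)=N^{-1}\sum_j\nu_j(1-\langle T\phi_j,\phi_j\rangle)$, where $\phi_j$ are the continuous orthonormal eigenfunctions with $\nu_j>0$. The numbers $\langle T\phi_j,\phi_j\rangle$ lie in $[0,1]$ and add up to at most $N$, which yields the last assertion. \done

\noindent\textit{Proof of Corollary \ref{cor:gain}.} Regard $1-S$ as a vector indexed by the pairs $\{k,-k\}$ with $0<|k|\le R$, and let $x$ be the sum of its entries. The polytope of vectors with entries in $[0,1]$ and sum at most $\lceil x\rceil$ has vertices with entries $0$ and $1$. So $1-S$ is a convex combination of indicators of symmetric sets with at most $2\lceil x\rceil\le2+\sum_{k\ne0}(1-S(k))$ elements. Theorem \ref{th:main} applies to each of these sets, and we take the corresponding mixture of quadratures. \done

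\noindent\textit{Proof of Theorem \ref{th:fields}.} The lower bound follows from \eqref{eq:stat}, \eqref{eq:budget}, and $0\le S_Q\le1$.

For the upper bound, let $n\ge0$ be the largest even integer not exceeding $x=N/(16C_0\log^4(2N))$. Order the pairs $\{k,-k\}$, $k\ne0$, with $\lambda_k>0$ by decreasing $\lambda_k$, breaking ties by increasing $\sum_i|k_i|$. Let $\Lambda$ be the union of the first $n/2$ pairs, or of all of them if there are fewer.

By monotonicity, $\Lambda$ contains with each $k$ all $l\ne0$ such that $|l_i|\le|k_i|$ for every $i$ and $\sum_i|l_i|<\sum_i|k_i|$. Hence $|k|\le\sum_i|k_i|\le n\le N$ on $\Lambda$, and Theorem \ref{th:main} applies with $R=N$. It gives a safe quadrature with MSE $N^{-1}\sum_{j\ge n+1}\lambda_j^*$. Since $n+1\ge x/2$, the bound holds with $c=1/(32C_0)$. \done

\noindent\textit{Proof of Proposition \ref{pr:holder}.} (a) The folding map $\Phi(t)=(1-|2t_i-1|)_{i\le d}$ from the torus onto $\dcal$ preserves Lebesgue measure. So if $Q$ is safe, then so is $f\mapsto Q(f\circ\Phi)$.

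Let $X\in\ccal^\alpha$ and $\lambda_k=\E|\widehat{X\circ\Phi}(k)|^2$. By Parseval's identity,
$$
\sum_k\lambda_k\,(2-2\cos2\pi k_is)\le(2s)^{\alpha_i},\qquad s>0.
$$
For $|k_i|\ge v>0$, the mean of $2-2\cos2\pi k_is$ over $s\in[0,1/v]$ is at least one. Thus
\begin{equation}\label{eq:tail}
\sum_{k:\,|k_i|\ge v}\lambda_k\le4v^{-\alpha_i},\qquad i=1,\ldots,d.
\end{equation}
For $u\ge1$, let $\Lambda=\{k\ne0:\prod_i\max(1,|k_i|)\le u\}$. This hyperbolic cross has $\mathrm{O}(u\log^{d-1}(2u))$ elements, all of length at most $\sqrt d\,u$. So Theorem \ref{th:main} applies when $u$ is a small multiple, depending on $d$, of $N/(\log N)^{d+3}$.

For every $\alpha$, the set $\Lambda\cup\{0\}$ contains the box $|k_i|\le u^{\rho/\alpha_i}$, $i=1,\ldots,d$. By \eqref{eq:field} and \eqref{eq:tail}, the MSE is at most $4d\,N^{-1}u^{-\rho}$. As $\rho\le2$, the assertion follows.

(b) For large $u$, consider the frequencies $k$ with
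$$
u^{1/d-1/(4d^2)}\le k_i\le u^{1/d},\quad i<d,\qquad u/2\le k_1\cdots k_d\le u.
$$
All their coordinates lie in $[u^{3/(4d)},u^{5/(4d)}]$. Each choice of $k_1,\ldots,k_{d-1}$ admits at least $u/(4k_1\cdots k_{d-1})$ values of $k_d$. So the number of these frequencies is at least a positive multiple of $u(\log u)^{d-1}$.

Take for $u$ a large multiple, depending on $d$, of $N/(\log N)^{d-1}$. Then there are at least $2N$ such frequencies, and by \eqref{eq:budget} one of them has $S_Q(k)\ge1/2$. For this $k$, put $k_*=\min_ik_i$ and $\alpha_i=\log k_*/\log k_i\in[1/2,1]$. Then $k_i^{\alpha_i}=k_*=(k_1\cdots k_d)^\rho\le u^\rho$.

With $\vartheta$ uniform on $[0,1]$, let
$$
X(t)=(2\pi k_*)^{-1/2}\cos2\pi(k\cdot t+\vartheta).
$$
This field belongs to $\ccal^\alpha$, because
$$
\E(X(t+s)-X(t))^2=\frac{\sin^2(\pi k\cdot s)}{\pi k_*}\le\frac1{\pi k_*}\sum_i|\sin\pi k_is_i|\le\sum_i|s_i|^{\alpha_i}.
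$$
By \eqref{eq:stat}, $e^2(X,Q)=S_Q(k)/(4\pi k_*N)\ge u^{-\rho}/(8\pi N)$, which is the required bound. \done

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abramowicz, K., Seleznjev, O. (2011). Stratified Monte Carlo quadrature for continuous random fields. arXiv:1104.4920.

Bansal, N., Jiang, H. (2024). Quasi-Monte Carlo beyond Hardy--Krause. arXiv:2408.06475.

Bj\"orklund, M. (2026). Stealthy point processes and lattice induction. arXiv:2607.25616.

Bondarenko, A., Radchenko, D., Viazovska, M. (2013). Optimal asymptotic bounds for spherical designs. \emph{Ann. of Math.} 178, 443--452.

Charikar, M., Wirth, A. (2004). Maximizing quadratic programs: extending Grothendieck's inequality. \emph{Proc. 45th IEEE FOCS}, 54--60.

Deville, J.-C., Till\'e, Y. (2004). Efficient balanced sampling: the cube method. \emph{Biometrika} 91, 893--912.

Ermakov, S.M., Zolotukhin, V.G. (1960). Polynomial approximations and the Monte-Carlo method. \emph{Theory Probab. Appl.} 5, 428--431.

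Goda, T., Krieg, D. (2024). A simple universal algorithm for high-dimensional integration. arXiv:2411.19164.

Haber, S. (1966). A modified Monte-Carlo quadrature. \emph{Math. Comp.} 20, 361--368.

Heck, D., Schl\"omer, T., Deussen, O. (2013). Blue noise sampling with controlled aliasing. \emph{ACM Trans. Graph.} 32(3), article 25.

Kane, D. (2015). Small designs for path-connected spaces and path-connected homogeneous spaces. \emph{Trans. Amer. Math. Soc.} 367, 6387--6414.

Krieg, D., Novak, E. (2017). A universal algorithm for multivariate integration. \emph{Found. Comput. Math.} 17, 895--916.

Kuna, T., Lebowitz, J.L., Speer, E.R. (2007). Realizability of point processes. \emph{J. Stat. Phys.} 129, 417--439.

Kuna, T., Lebowitz, J.L., Speer, E.R. (2011). Necessary and sufficient conditions for realizability of point processes. \emph{Ann. Appl. Probab.} 21, 1253--1281.

Ledoux, M., Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.

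Lotz, L., Klatt, M.A. (2026). Persistence of asymptotic variance under transport: from hyperfluctuation to stealthy hyperuniformity. arXiv:2605.22803.

Nakatsukasa, Y. (2018). Approximate and integrate: variance reduction in Monte Carlo integration via function approximation. arXiv:1806.05492.

Owen, A.B. (1997). Scrambled net variance for integrals of smooth functions. \emph{Ann. Statist.} 25, 1541--1562.

Rudelson, M., Vershynin, R. (2007). Sampling from large matrices: an approach through geometric functional analysis. \emph{J. ACM} 54(4), article 21.

Tropp, J.A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 389--434.

Ullrich, M. (2017). A Monte Carlo method for integration of multivariate smooth functions. \emph{SIAM J. Numer. Anal.} 55, 1188--1200.

Zhang, G., Torquato, S. (2020). Realizable hyperuniform and nonhyperuniform particle configurations with targeted spectral functions via effective pair interactions. arXiv:2004.02378.

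}
\end{document}
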